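# Feasible Approximate KKT Points and Exceptional Constraint Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Yang derived a KKT condition up to precision $\epsilon$, with no constraint qualification, at approximate solutions which may be slightly infeasible. We determine how often the infeasibility is needed. Consider constraints $g_j(x)\le t$, $j=1,\dots,m$, of class $C^k$ on $R^n$, where $k\ge2$. A feasible level $t$ is called exceptional if, for some $C^1$ objective bounded below and some $\epsilon>0$, no regular $\epsilon$-solution satisfies the approximate KKT condition with exact complementarity. We prove that the exceptional levels have zero $1/k$-dimensional Hausdorff measure for all $n$ and $m$, whereas Sard's theorem gives no information when $n>k$. We also characterize the sets which can consist of exceptional levels; all of them occur already for $n=m=1$. For independent right-hand sides the sharp dimension bound is $m-1+1/k$. As a by-product, the Spingarn–Rockafellar theorem on generic second-order conditions at local minimizers holds for inequality constraints of class $C^2$ instead of $C^n$.

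**Key words:** Nonlinear programming, Approximate solution, Constraint qualification, Ekeland's variational principle, Sard's theorem

## 1. Introduction

A constrained program with a finite infimum has approximate solutions even when it has no optimal one, and it is natural to ask for a multiplier rule at such points. Ekeland [8] proved a KKT condition up to precision $\epsilon$, assuming that the active gradients are linearly independent at every feasible point. Loridan [14] studied Lipschitz programs and introduced regular $\epsilon$-solutions. Using a nonlinear Lagrangian, Huang and Yang [13, Proposition 4.5] dispensed with constraint qualifications, but their point may violate the constraints by $\epsilon$. They noted that at feasible points only a Fritz John condition is available unless a qualification is imposed [13, Remark 4.2].

Infeasibility cannot always be avoided, as is seen by minimizing $e^{-x}$ subject to $x^3\le0$. In this example, however, the difficulty disappears when the level $0$ is replaced by any other. We therefore ask for how many levels $t$ in the constraints $g_j(x)\le t$ the result of [13] can be improved to give a feasible point with exact complementarity.

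Two approaches to such questions are known. The first uses Sard's theorem to obtain a qualification at every feasible point. Spingarn and Rockafellar [18] did so for almost every right-hand side when the constraints are of class $C^n$, and nonsmooth versions appear in [1,12]. Bolte, Hochart and Pauwels [5] showed that semialgebraic constraints have only finitely many singular levels. For finite smoothness this approach depends on the number of variables. The critical values of a $C^k$ function on $R^n$ have Hausdorff dimension at most $n/k$ [10, 3.4.3], and they may fill an interval when $n>k$ [19].

The second approach, due to Clarke [6], uses the monotonicity of the optimal value. It gives multipliers at optimal solutions for almost every right-hand side, and it needs only Lipschitz data. Its exceptional set depends on the objective and is only shown to have measure zero.

We prove the following for constraints of class $C^k$, $k\ge2$, on $R^n$ or on a suitably stratified closed set, such as a polyhedron.

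- Outside one set of levels of zero $1/k$-dimensional measure, every feasible problem with a $C^1$ objective bounded below has, for every $\epsilon>0$, a regular $\epsilon$-solution which is a feasible $\epsilon$-KKT point. For independent right-hand sides the exceptional set has dimension at most $m-1+1/k$ (Proposition 3.5).
- Both exponents are sharp. More precisely, a set can consist of exceptional levels if and only if it is covered by countably many compact null sets, each with gap lengths $\eta_l$ satisfying $\sum_l\eta_l^{1/k}<\infty$ (Propositions 4.2 and 4.3).
- When $n$ is large, the first statement can fail on a whole interval of levels if $\epsilon=0$ or a Lipschitz objective is allowed (Proposition 4.4). Hence it cannot be obtained by verifying a constraint qualification on the feasible set.

The proof joins the two approaches. A version of Morse's decomposition [16] places each degenerate point on a manifold along which the active constraints are constant up to an error of order $k$. After a generic linear perturbation of the objective, as in [18], the objective decreases along this manifold, except at countably many levels. Relaxing the level by $\eta$ then lowers a local optimal value by at least a multiple of $\eta^{1/k}$, and a monotone function can behave in this way only on a very small set.

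Section 2 contains the definitions and two quoted results. The upper bounds are proved in Section 3, together with the improvement of the theorem of [18]. The examples are constructed in Section 4, and Section 5 sums up.

## 2. Preliminaries

Let $k\ge2$ be an integer, let $g_1,\dots,g_m:R^n\to R$ be of class $C^k$, and let $X\subseteq R^n$ be nonempty and closed. For $u\in R^m$ we study

$$
(P_u)\qquad \inf\ f(x)\quad\text{s.t.}\quad x\in X,\quad g_j(x)\le u_j,\quad j=1,\dots,m .
$$

The feasible set is denoted by $X(u)$, and $J(x,u)=\{j:g_j(x)=u_j\}$. Put $\mathbf 1=(1,\dots,1)$. The choice $u=t\mathbf 1$ gives the perturbed problems of [13, Section 3].

We write $B^*$ for the closed unit ball, $N_X^C(x)$ for the Clarke normal cone, $\mathcal H^s$ for Hausdorff measure and $\dim$ for Hausdorff dimension. Manifolds are embedded submanifolds of Euclidean spaces, and $T_xS$ is the tangent space of $S$ at $x$. The following assumption is in force unless we say otherwise.

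**(S)** There are countably many $C^k$ manifolds contained in $X$ such that each $x\in X$ lies in one of them, $S$, with $N_X^C(x)\perp T_xS$.

It holds for $X=R^n$, for closed $C^k$ manifolds and for polyhedra. It also holds for closed semialgebraic sets, by Whitney stratification (see [4]).

DEFINITION 2.1 [14]. *Let $\epsilon>0$. A point $x^*\in X(u)$ is a regular $\epsilon$-solution of $(P_u)$ if*

$$
f(x^*)\le f(x)+\epsilon\quad\text{and}\quad f(x^*)\le f(x)+\epsilon\|x-x^*\|,\qquad\forall x\in X(u).
$$

DEFINITION 2.2 *Let $\epsilon\ge0$. A point $x\in X(u)$ is an $\epsilon$-KKT point of $(P_u)$ if there are $\mu_j\ge0$ such that*

$$
0\in\nabla f(x)+\sum_{j\in J(x,u)}\mu_j\nabla g_j(x)+\epsilon B^*+N_X^C(x). \tag{2.1}
$$

*For $\epsilon=0$ it is called a KKT point.*

This is the condition of [13, Proposition 4.5], except that the point must be feasible and only active constraints may carry multipliers.

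DEFINITION 2.3 *A vector $u$ with $X(u)\ne\emptyset$ is exceptional if there are $f\in C^1(R^n)$, bounded below on $X(u)$, and $\epsilon>0$ such that no regular $\epsilon$-solution of $(P_u)$ is an $\epsilon$-KKT point. We denote by $\mathcal E$ the set of exceptional vectors and by $E=\{t\in R:t\mathbf 1\in\mathcal E\}$ the set of exceptional levels.*

The objective in this definition may be chosen separately for each $u$. Thus $\mathcal E$ and $E$ depend only on $X$ and the $g_j$.

DEFINITION 2.4 *A point $x\in X(u)$ is degenerate for $u$ if there are real numbers $\lambda_j$, $j\in J(x,u)$, of arbitrary signs, with*

$$
\sum_j\lambda_j=1,\qquad -\sum_j\lambda_j\nabla g_j(x)\in N_X^C(x).
$$

PROPOSITION 2.1 [7, Theorem 6.1.1]. *If $x$ is a local minimizer of a $C^1$ function $f$ on $X(u)$, then there are $\mu_0\ge0$ and $\mu_j\ge0$, $j\in J(x,u)$, not all zero, such that*

$$
0\in\mu_0\nabla f(x)+\sum_j\mu_j\nabla g_j(x)+N_X^C(x).
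$$

*In particular, a local minimizer which is not degenerate is a KKT point.*

PROPOSITION 2.2 [10, 2.10.25]. *(A consequence of Eilenberg's inequality.) Let $q\ge0$, let $K$ be a compact subset of a Euclidean space with $\mathcal H^{n+q}(K)<\infty$, and let $\Psi:K\to R^n$ be Lipschitz. Then $\mathcal H^q(\Psi^{-1}(v))<\infty$ for almost every $v\in R^n$.*

The *gaps* of a compact set $A\subset R$ are the bounded components of $R\setminus A$.

DEFINITION 2.5 *A nonempty compact set $A\subset R$ is $k$-thin if it has Lebesgue measure zero and the lengths $\eta_l$ of its gaps satisfy $\sum_l\eta_l^{1/k}<\infty$. The family of all subsets of countable unions of $k$-thin sets is denoted by $\mathcal T_k$.*

REMARK 2.1 *Every $T\in\mathcal T_k$ has $\mathcal H^{1/k}(T)=0$ (see [3]). Indeed, let $A$ be $k$-thin and remove its first $p$ gaps from $[\min A,\max A]$. The remaining intervals cover $A$, and the length of each is the total length of the gaps in it. So the $1/k$-th powers of their lengths add up to at most $\sum_{l>p}\eta_l^{1/k}$, which tends to zero.*

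## 3. Degenerate Points and Feasible Approximate KKT Points

Levels and vectors will be treated together. Let $W$ be either the line $R\mathbf 1$ or the whole of $R^m$. Let $W_0=W\cap\mathbf 1^\perp$ and $q=\dim W_0$, so that $q=0$ or $q=m-1$. We write $u\in W$ as $u=t\mathbf 1+w$ with $w\in W_0$, and put

$$
G(x,w)=\max_j\,(g_j(x)-w_j).
$$

Then $X(u)=\{x\in X:G(x,w)\le t\}$.

A subset of $W$ is called *small* if its dimension is at most $q+1/k$ and, when $q=0$, it is of the form $\{t\mathbf 1:t\in T\}$ with $T\in\mathcal T_k$. Subsets and countable unions of small sets are small. Sets of $\sigma$-finite $\mathcal H^q$ measure are also small, since for $q=0$ they are countable.

A $C^r$ manifold $M\subseteq R^d\times W_0$, $r\ge2$, is called *fibered* if the projection $(x,w)\mapsto w$ is a submersion on $M$. Its fibers $M_w=\{x:(x,w)\in M\}$ are $C^r$ manifolds. It is covered by the images of countably many $C^r$ *charts*

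$$
\Phi(z,w)=(\varphi(z,w),w),
$$

defined on open subsets of $R^{d'}\times W_0$, where $d'$ is the dimension of the fibers. A chart is locally bi-Lipschitz, preserves fibers, and carries fibered $C^2$ manifolds to fibered $C^2$ manifolds. When $q=0$, every manifold is fibered and $w$ can be ignored.

We start with a variant of Morse's lemma [16]; a version with parameters was given by Moreira [15]. We need manifolds of class $C^2$, so we include the proof.

PROPOSITION 3.1 *Let $r\ge1$ be an integer and $Z\subseteq R^d\times W_0$. There is a countable family of fibered $C^2$ manifolds such that each $(x,w)\in Z$ lies in a member $M$ with the following property. If $\psi$ is of class $C^r$ on a neighborhood $V$ of $(x,w)$ and vanishes on $Z\cap V$, then*

$$
\psi(y,w)=O(\|y-x\|^r)\qquad\text{as } y\to x \text{ in } M_w. \tag{3.1}
$$

*Proof.* We use induction on $d+r$. If $d=0$ or $r=1$, the whole space serves as $M$. Let $d\ge1$ and $r\ge2$. Let $Z'$ be the set of $(x,w)\in Z$ for which some $\psi$ as in the statement has $\nabla_x\psi(x,w)\ne0$, and let $Z''=Z\setminus Z'$.

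By the implicit function theorem, each point of $Z'$ has an open neighborhood $U$ such that $Z\cap U$ lies in the image of a single $C^r$ chart $\Phi$, defined on an open subset of $R^{d-1}\times W_0$. Countably many such $U$ cover $Z'$. For each of them, apply the case $(d-1,r)$ to $\Phi^{-1}(Z\cap U)$, intersect the resulting manifolds with the domain of $\Phi$, and take their images under $\Phi$. If $\psi$ is $C^r$ and vanishes on $Z$ near a point of $Z\cap U$, then $\psi\circ\Phi$ is $C^r$ and vanishes on $\Phi^{-1}(Z\cap U)$ near the corresponding point. This gives (3.1) at all points of $Z'$.

For the other points, apply the case $(d,r-1)$ to $Z''$. Let $(x,w)\in Z''$, let $M$ be the manifold obtained for it, and let $\psi$ be as in the statement, with $V$ open. By the definition of $Z''$, the $C^{r-1}$ map $\nabla_x\psi$ vanishes on $Z''\cap V$. Hence

$$
\nabla_x\psi(y,w)=O(\|y-x\|^{r-1})\qquad\text{as } y\to x \text{ in } M_w .
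$$

Every $y\in M_w$ close to $x$ is joined to $x$ by a curve in $M_w$ of length at most $2\|y-x\|$. Since $\psi(x,w)=0$, integration along this curve gives (3.1). □

PROPOSITION 3.2 *There is a countable family $\mathcal M$ of fibered $C^2$ manifolds contained in $X\times W_0$ with the following property. If $x$ is degenerate for $u=t\mathbf 1+w\in W$, then $(x,w)$ lies in some $M\in\mathcal M$ such that*

$$
G(y,w)=t+O(\|y-x\|^k)\qquad\text{as } y\to x \text{ in } M_w. \tag{3.2}
$$

*Proof.* Choose a manifold $S$ from (S), a nonempty set $J\subseteq\{1,\dots,m\}$, an index $i\in J$ and a set $I\subseteq J\setminus\{i\}$. There are countably many such choices. Let $Q$ consist of the points $(x,w)\in S\times W_0$ such that

- $g_j(x)-w_j=g_i(x)-w_i$ for all $j\in I$;
- the linear forms $\langle\nabla g_j(x)-\nabla g_i(x),\cdot\rangle$, $j\in I$, are linearly independent on $T_xS$.

If it is nonempty, $Q$ is a fibered $C^k$ manifold, and $T_xQ_w$ is the common kernel of these forms in $T_xS$. Put

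$$
Z=\{(x,w)\in Q:\ \nabla g_j(x)\perp T_xQ_w,\ \forall j\in J\}.
$$

Cover $Q$ by countably many charts $\Phi(z,w)=(\varphi(z,w),w)$. For $j\in J$, the components of $\nabla_z(g_j\circ\varphi)$ are of class $C^{k-1}$ and vanish on $\Phi^{-1}(Z)$. Apply Proposition 3.1 to $\Phi^{-1}(Z)$ with $r=k-1$, integrate once more along the fibers, and map back by $\Phi$. We obtain countably many fibered $C^2$ manifolds in $Q$ such that each $(x,w)\in Z$ lies in one of them, $M$, with

$$
g_j(y)=g_j(x)+O(\|y-x\|^k)\quad\text{as } y\to x\text{ in } M_w,\qquad\forall j\in J. \tag{3.3}
$$

Let $\mathcal M$ collect these manifolds for all choices of $S,J,i,I$.

Now let $x$ be degenerate for $u$, with coefficients $\lambda_j$. Take $J=J(x,u)$, which is nonempty, any $i\in J$, and $S\ni x$ with $N_X^C(x)\perp T_xS$. Take $I\subseteq J\setminus\{i\}$ maximal subject to the above linear independence at $x$. Then $(x,w)\in Q$.

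Let $\xi\in T_xQ_w$. By maximality, the numbers $\langle\nabla g_j(x),\xi\rangle$, $j\in J$, have a common value $c$. Since $\sum_j\lambda_j=1$ and $\xi\in T_xS$,

$$
c=\Big\langle\sum_{j\in J}\lambda_j\nabla g_j(x),\xi\Big\rangle=0 .
$$

So $(x,w)\in Z$, and (3.3) applies. Near $x$, the maximum defining $G(\cdot,w)$ is attained in $J$, and $g_j(x)-w_j=t$ for $j\in J$. This proves (3.2). □

The next estimate replaces the covering argument in Sard's theorem. It does not involve the space $R^n$ at all.

PROPOSITION 3.3 *Let $b:W\to R\cup\{+\infty\}$ be nonincreasing for the componentwise order. Then the following set is small:*

$$
D(b)=\Big\{u\in W:\ b(u)<\infty,\ \ \liminf_{\eta\downarrow0}\frac{b(u)-b(u+\eta\mathbf 1)}{\eta^{1/k}}>0\Big\}.
$$

*Proof.* The set $D(b)$ is a countable union of bounded sets $A$ of the following kind. For some positive integer $p$, the $t$-coordinates of points of $A$ differ by at most $1/p$, and every $u\in A$ satisfies

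$$
|b(u)|\le p,\qquad b(u)-b(u+\eta\mathbf 1)\ge\eta^{1/k}/p\quad\text{for } 0<\eta\le1/p .
$$

It suffices to show that such an $A$ is small.

Let $u=t\mathbf 1+w$ and $u'=t'\mathbf 1+w'$ belong to $A$, and suppose that $\eta=t'-t-\|w'-w\|$ is positive. Then $\eta\le1/p$ and $u'\ge u+\eta\mathbf 1$. Therefore

$$
b(u)-b(u')\ge\frac1p\,\big(t'-t-\|w'-w\|\big)^{1/k}. \tag{3.4}
$$

Let $0<\delta<1$, and cover the projection of $A$ to $W_0$ by $O(\delta^{-q})$ sets of diameter at most $\delta$. Consider points of $A$ lying over one of these sets whose $t$-coordinates are at least $2\delta$ apart. By (3.4) there are at most $1+2p^2\delta^{-1/k}$ of them. Hence $A$ is covered by $O(\delta^{-q-1/k})$ closed sets of diameter $O(\delta)$, and $\dim A\le q+1/k$.

Finally let $q=0$, and regard $A$ as a subset of $R$. As $k\ge2$, the same covers show that the closure of $A$ has measure zero. By (3.4),

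$$
\sum_{i=1}^l(t_i-t_{i-1})^{1/k}\le2p^2
$$

for all $t_0<\dots<t_l$ in $A$. This inequality passes to the closure, where it can be applied to the endpoints of any finite collection of gaps. So the closure is $k$-thin, unless it is empty. □

PROPOSITION 3.4 *Let $h\in C^2(R^n)$ and $h_v(x)=h(x)+\langle v,x\rangle$. For almost every $v\in R^n$, the set*

$$
F(h_v)=\{u\in W:\ h_v \text{ has a local minimizer on } X(u) \text{ which is degenerate for } u\}
$$

*is small.*

*Proof.* For $M\in\mathcal M$ let

$$
\Sigma_M=\{(x,w,\nu):\ (x,w)\in M,\ \nu\in R^n,\ \nu\perp T_xM_w\}.
$$

Since $M$ is of class $C^2$, this is a $C^1$ manifold of dimension $n+q$. It is therefore a countable union of compact sets of finite $\mathcal H^{n+q}$ measure. The map $\Psi(x,w,\nu)=\nu-\nabla h(x)$ is locally Lipschitz. By Proposition 2.2, for almost every $v$ all the sets $\Sigma_M\cap\Psi^{-1}(v)$ have $\sigma$-finite $\mathcal H^q$ measure.

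Fix such a $v$. Let $C_v$ be the union of the images of these sets under the locally Lipschitz map

$$
(x,w,\nu)\mapsto G(x,w)\mathbf 1+w .
$$

Then $C_v$ has $\sigma$-finite $\mathcal H^q$ measure, so it is small.

Let $u=t\mathbf 1+w\in F(h_v)\setminus C_v$, let $x$ be a degenerate local minimizer, and let $M$ be given by Proposition 3.2. We have $G(x,w)=t$ and $\Psi(x,w,\nabla h_v(x))=v$. Since $u\notin C_v$, the vector $\nabla h_v(x)$ is not orthogonal to $T_xM_w$. Consequently there are a $C^1$ curve $y(s)$ in $M_w\subseteq X$ with $y(0)=x$ and a constant $C>0$ such that, for all small $s\ge0$,

$$
h_v(y(s))\le h_v(x)-s,\qquad G(y(s),w)\le t+Cs^k. \tag{3.5}
$$

Choose a closed ball $B$, with rational center and radius, such that $x\in\operatorname{int}B$ and $x$ minimizes $h_v$ on $X(u)\cap B$. The function

$$
b_B(u')=\inf\{h_v(y):y\in X(u')\cap B\},\qquad u'\in W,
$$

is nonincreasing and takes values in $R\cup\{+\infty\}$. By (3.5),

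$$
b_B(u+Cs^k\mathbf 1)\le b_B(u)-s
$$

for small $s\ge0$. Thus $u\in D(b_B)$.

We have shown that $F(h_v)\subseteq C_v\cup\bigcup_BD(b_B)$. The union is countable, and Proposition 3.3 completes the proof. □

We can now prove the main result.

PROPOSITION 3.5 *Let the $g_j$ be of class $C^k$, $k\ge2$, and let (S) hold. Then*

*(i) $E\in\mathcal T_k$, and in particular $\mathcal H^{1/k}(E)=0$;*

*(ii) $\dim\mathcal E\le m-1+1/k$.*

*Proof.* It is enough to show that $\mathcal E\cap W$ is small. For every polynomial with rational coefficients, choose a sequence of vectors $v$ tending to $0$ for which the conclusion of Proposition 3.4 holds. The perturbed polynomials form a countable family $\mathcal P$. By the Weierstrass theorem, every $C^1$ function on $R^n$ can be approximated by members of $\mathcal P$, together with its gradient, uniformly on any ball. The set $F=\bigcup_{h\in\mathcal P}F(h)$ is small. We show that it contains $\mathcal E\cap W$.

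Let $u\in W\setminus F$ with $X(u)\ne\emptyset$. Let $f\in C^1(R^n)$ have a finite infimum $\beta$ on $X(u)$, and let $\epsilon>0$. Take $x_0\in X(u)$ with $f(x_0)\le\beta+\epsilon/2$, and put

$$
f_1(x)=f(x)+\frac\epsilon4\Big(\sqrt{1+\|x-x_0\|^2}-1\Big),\qquad B=x_0+5B^*.
$$

Then $f_1\ge f$ and $\|\nabla f_1-\nabla f\|\le\epsilon/4$ everywhere, and

$$
f_1(x)>\beta+\epsilon,\qquad\forall x\in X(u)\setminus\operatorname{int}B. \tag{3.6}
$$

Choose $h\in\mathcal P$ with $|h-f_1|\le\epsilon/4$ and $\|\nabla h-\nabla f_1\|\le\epsilon/4$ on $B$. Let $x^*$ minimize $h$ on the compact set $X(u)\cap B$. Then

$$
f(x^*)\le f_1(x^*)\le f_1(x_0)+\epsilon/2\le\beta+\epsilon. \tag{3.7}
$$

We also have

$$
f_1(x^*)\le f_1(x)+\frac\epsilon4\|x-x^*\|,\qquad\forall x\in X(u).
$$

For $x\in B$ this follows from $h(x^*)\le h(x)$, and for $x\notin B$ it follows from (3.6) and (3.7). Hence $f(x^*)\le f(x)+\frac\epsilon2\|x-x^*\|$ on $X(u)$. Together with (3.7), this shows that $x^*$ is a regular $\epsilon$-solution.

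By (3.6) and (3.7), $x^*\in\operatorname{int}B$. So $x^*$ is a local minimizer of $h$ on $X(u)$. It is not degenerate because $u\notin F(h)$, and by Proposition 2.1 it is a KKT point for $h$. Since $\|\nabla h(x^*)-\nabla f(x^*)\|\le\epsilon/2$, it is an $\epsilon$-KKT point for $f$. Thus $u\notin\mathcal E$. □

REMARK 3.1 *1. Let $f\in C^1(R^n)$ be bounded below on $X$, let $X(0)\ne\emptyset$, and take any $t\in(0,\epsilon]\setminus E$. The point obtained for $u=t\mathbf 1$ is an almost regular $\epsilon$-solution of $(P_0)$ in the sense of [13, Definition 2.5]. Its multipliers vanish unless $g_j(x^*)=t$. So for smooth data the violation in [13, Proposition 4.5] can be prescribed in advance, outside a set in $\mathcal T_k$ which does not depend on $f$.*

*2. Let $X=R^n$ and $u\notin\mathcal E$. Then at every $x\in X(u)$ the limiting normal cone of $X(u)$ consists exactly of the limits of vectors*

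$$
\sum_{j\in J(x_i,u)}\mu_j^i\nabla g_j(x_i),\qquad \mu_j^i\ge0,\quad x_i\in X(u),\quad x_i\to x .
$$

*Indeed, these vectors are regular normals, so their limits are limiting normals. Conversely, let $\nu$ be a proximal normal at $x$. For small $\tau>0$, the point $x$ is the only minimizer on $X(u)$ of $f(y)=\|y-x-\tau\nu\|^2/(2\tau)$. Regular $\epsilon$-solutions tend to $x$ as $\epsilon\downarrow0$, and (2.1) exhibits $\nu$ as a limit of the required form. Finally, limiting normals are limits of proximal normals [17, Chapter 6].*

Proposition 3.4 also removes the dependence on $n$ from the theorem of Spingarn and Rockafellar [18], who proved part (ii) below for constraints of class $C^n$. Part (i) replaces their use of Sard's theorem for the constraints. The last step of the proof is their argument.

PROPOSITION 3.6 *Let $X=R^n$, $f\in C^2(R^n)$ and $f_v=f+\langle v,\cdot\rangle$, and let the $g_j$ be of class $C^k$, $k\ge2$.*

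*(i) For almost every $v$ there is a set of dimension at most $m-1+1/k$ such that, for all $u$ outside it, the active gradients are linearly independent at every local minimizer of $f_v$ on $X(u)$.*

*(ii) For almost every $(v,u)$, every local minimizer of $f_v$ on $X(u)$ satisfies linear independence of the active gradients, strict complementarity and the second-order sufficient condition.*

*Proof.* (i) Suppose that $\sum_{j\in J(x,u)}\lambda_j\nabla g_j(x)=0$ with some $\lambda_i\ne0$. If $\sum_j\lambda_j\ne0$, then $x$ is degenerate. Otherwise replace $g_i,u_i$ by $2g_i,2u_i$. The feasible set is unchanged and the coefficients now add up to $-\lambda_i/2\ne0$, so $x$ is degenerate for the new system. It remains to apply Proposition 3.4, with $W=R^m$, to the original system and to the $m$ rescaled ones.

(ii) A feasible $x$ is a local minimizer if and only if $f_v(x)\le\inf_{X(u)\cap B}f_v$ for some rational closed ball $B$ with $x\in\operatorname{int}B$. This infimum is lower semicontinuous in $(v,u)$. So the pairs $(v,u)$ for which linear independence fails at some local minimizer form the projection of a Borel set. This projection is Lebesgue measurable, and it is null by (i) and Fubini's theorem.

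For $J\subseteq\{1,\dots,m\}$ consider the $C^1$ map of $R^{n+|J|}$ into itself given by

$$
\Theta_J(x,\mu)=\Big(-\nabla f(x)-\sum_{j\in J}\mu_j\nabla g_j(x),\ (g_j(x))_{j\in J}\Big).
$$

Its critical values form a null set, by Sard's theorem in equal dimensions. The images of the hyperplanes $\{\mu_j=0\}$ are null as well. We discard also the pairs $(v,u)$ for which $(v,(u_j)_{j\in J})$ lies in one of these sets for some $J$.

For a remaining pair, let $x$ be a local minimizer and $J=J(x,u)$. Its multipliers $\mu_j$ exist and are positive, and the Jacobian of $\Theta_J$ at $(x,\mu)$ is nonsingular. Let $H$ be the Hessian of the Lagrangian and $\Gamma$ the matrix with rows $\nabla g_j(x)$, $j\in J$. By the second-order necessary condition, $H$ is positive semidefinite on $\ker\Gamma$. If $\xi\in\ker\Gamma$ and $\langle H\xi,\xi\rangle=0$, then $H\xi=-\Gamma^T\lambda$ for some $\lambda$. So $(\xi,\lambda)$ lies in the kernel of the Jacobian, and $\xi=0$. □

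## 4. Constraints with Prescribed Exceptional Levels

We now show that Proposition 3.5 cannot be improved. The examples use a known construction of functions with prescribed critical values (see Bates and Norton [2]), which we give in the form needed here.

PROPOSITION 4.1 *Let $A$ be $k$-thin. There is a strictly increasing $C^k$ bijection $\gamma:R\to R$, of at most linear growth, whose derivatives of orders $1,\dots,k$ vanish on $\gamma^{-1}(A)$.*

*Proof.* Let $(\alpha_l,\beta_l)$ be the gaps and $\eta_l$ their lengths. As $\sum_l\eta_l^{1/k}<\infty$, there are $\rho_l>0$ such that $L=\sum_l\rho_l<\infty$ and, if there are infinitely many gaps, $\eta_l/\rho_l^k\to0$. For $t\in A$ put

$$
a(t)=\sum_{\beta_l\le t}\rho_l .
$$

The intervals $K_l=(a(\alpha_l),a(\alpha_l)+\rho_l)$ are disjoint, and their union has full measure in $[0,L]$.

Let $\zeta\in C^\infty(R)$ be $0$ on $(-\infty,0]$, strictly increasing on $[0,1]$ and $1$ on $[1,\infty)$. Let $\theta(s)=se^{-1/s}$ for $s>0$ and $\theta(s)=0$ otherwise. Define

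$$
\gamma(s)=\min A+\sum_l\eta_l\,\zeta\Big(\frac{s-a(\alpha_l)}{\rho_l}\Big)+\theta(s-L)-\theta(-s).
$$

For $1\le r\le k$, the $r$-th derivative of the $l$-th term vanishes outside $K_l$ and is $O(\eta_l/\rho_l^r)$, which tends to zero. So the series converges uniformly together with its first $k$ derivatives. The union of the $K_l$ is dense in $[0,L]$, so $\gamma$ is strictly increasing. It is onto and has at most linear growth.

For $t\in A$, the interval $K_l$ lies to the left of $a(t)$ if $\beta_l\le t$, and to the right otherwise. Hence the first $k$ derivatives of $\gamma$ vanish at $a(t)$. Since $A$ is null, $\gamma(a(t))=\min A+\sum_{\beta_l\le t}\eta_l=t$. □

PROPOSITION 4.2 *Let $n,m\ge1$, $k\ge2$ and $X=R^n$. There are $C^k$ constraints with*

$$
\dim E=\frac1k,\qquad\dim\mathcal E=m-1+\frac1k .
$$

*Moreover, for one fixed $C^\infty$ objective and one fixed $\epsilon>0$, the problem has optimal solutions but no $\epsilon$-KKT point at all, for sets of levels and vectors of these dimensions.*

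*Proof.* Let $c_i=2^{-ki}i^{-2k}$ and

$$
A=\Big\{\sum_{i\ge1}\omega_ic_i:\ \omega_i\in\{0,1\}\Big\}.
$$

Since $\sum_{l>i}c_l\le c_i/3$, this is a null Cantor set with $2^{i-1}$ gaps of generation $i$, each of length between $2c_i/3$ and $c_i$. The series $\sum_i2^{i-1}c_i^{1/k}$ converges, so $A$ is $k$-thin. When the digits are independent and uniformly distributed, an interval shorter than $2c_i/3$ has probability at most $2^{-i}$. The mass distribution principle [9, Chapter 4] gives $\dim A\ge1/k$.

Take $\gamma$, $a$ and $L$ from Proposition 4.1 and its proof, and set

$$
f(x)=1+e^{-x_1},\qquad g_1(x)=\gamma(x_1),\qquad g_j(x)=\gamma(x_1)-1\quad(j\ge2).
$$

Let $u_1=t\in A$ and $u_j>t-1$ for $j\ge2$. Then $X(u)=\{x:x_1\le a(t)\}$, and the points with $x_1=a(t)$ are optimal. Only the first constraint can be active, and its gradient is zero when it is. On the other hand, $\|\nabla f\|\ge e^{-L}$ on $X(u)$. So there is no $\epsilon$-KKT point for $\epsilon<e^{-L}$.

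Thus $E$ contains $A$, and $\mathcal E$ contains $A\times(\max A,\infty)^{m-1}$. The latter set has dimension at least $m-1+1/k$ [9, Chapter 7]. The opposite inequalities are Proposition 3.5. □

PROPOSITION 4.3 *Let $k\ge2$ and $T\subseteq R$. The following are equivalent:*

*(i) $T\subseteq E$ for some $n$ and $m$, some $X$ satisfying (S) and some $C^k$ constraints;*

*(ii) $T\in\mathcal T_k$;*

*(iii) $T\subseteq E$ for a single $C^k$ constraint on $X=R$.*

*Proof.* Proposition 3.5 shows that (i) implies (ii), and (iii) is a special case of (i).

Assume (ii), and let $T\subseteq\bigcup_iA_i$ with each $A_i$ $k$-thin. Let $\gamma_i$ and $L_i$ be given by Proposition 4.1, so that $\gamma_i^{-1}(A_i)\subseteq[0,L_i]$. Translate the intervals $[-1,L_i+3]$ so that their mutual distances are at least $1$. Using cut-off functions, we obtain $g_1\in C^k(R)$ which agrees on the $i$-th translated interval with the corresponding translate of $\gamma_i$.

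For each $t\in T$ there is then a point $a$ such that

$$
g_1(a)=t,\quad g_1'(a)=0,\quad g_1<t\ \text{ on } [a-1,a),\quad g_1>t\ \text{ on } (a,a+3].
$$

Take $f(x)=1+(x-a-1)^2$ and $\epsilon=1$. A regular $1$-solution at level $t$ satisfies $f(x)\le f(a)+1=3$. Being feasible, it lies in $[a-1,a]$. On this interval $|f'|\ge2$, and the constraint is active only at $a$, where its derivative vanishes. So the point is not a $1$-KKT point, and $t\in E$. □

The last example shows that Proposition 3.5 needs both the positive tolerance and the differentiability of the objective. The function $V$ in its proof is an example of Whitney's type [19], built from sums of Cantor sets as in Grinberg [11].

PROPOSITION 4.4 *Let $k\ge4$, $n\ge k+2$, $m=1$ and $X=R^n$. There is $g_1\in C^k(R^n)$ such that, for every level $t\in[0,1]$:*

*(i) some positive convex quadratic objective has a unique optimal solution, and this solution is not a KKT point;*

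*(ii) some positive convex objective has, for every $\epsilon\in(0,1)$, a unique regular $\epsilon$-solution, and this solution fails (2.1) with $\nabla f$ replaced by the subdifferential.*

*Proof.* Let $d=n-1>k$. The null set $A=\{\sum_{i\ge1}\omega_i2^{-di}:\omega_i\in\{0,1\}\}$ has $2^{i-1}$ gaps of generation $i$, each of length at most $2^{-di}$. So it is $k$-thin. Let $\gamma$ be given by Proposition 4.1. Write $x=(s,y)\in R\times R^d$ and define

$$
V(y)=\sum_{l=1}^d2^{l-1}\gamma(y_l),\qquad g_1(s,y)=s^2+V(y).
$$

Fix $t\in[0,1]$. Grouping the binary digits of $t$ by their positions modulo $d$, we get $t=\sum_l2^{l-1}t_l$ with $t_l\in A$. Put $\bar y_l=\gamma^{-1}(t_l)$ and $\bar x=(0,\bar y)$. Then $g_1(\bar x)=t$ and $\nabla g_1(\bar x)=0$.

The derivatives of $V$ of orders $1$ to $4$ vanish at $\bar y$, and $V$ has at most linear growth. Hence there is $C>0$ with $|V(y)-t|\le C^2\|y-\bar y\|^4$ for all $y$. It follows that every feasible point satisfies $|s|\le C\|y-\bar y\|^2$.

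(i) Let

$$
f(s,y)=1+(s+1)^2+(2C+1)\|y-\bar y\|^2 .
$$

For feasible $x$ we have $f(x)\ge f(\bar x)+\|x-\bar x\|^2$. So $\bar x$ is the only optimal solution. It is not a KKT point, since $\nabla f(\bar x)=(2,0)$.

(ii) Let $\tilde f(x)=f(x)+\|x-\bar x\|$. For feasible $x$ we have $\tilde f(x)\ge\tilde f(\bar x)+\|x-\bar x\|$. So $\bar x$ is the only regular $\epsilon$-solution when $\epsilon<1$. Every element of $\partial\tilde f(\bar x)=(2,0)+B^*$ has norm at least $1$, and (2.1) fails. □

REMARK 4.1 *1. By part (i), every condition on the constraints which guarantees multipliers at minimizers of smooth objectives fails at each level in $[0,1]$. Nevertheless, by Proposition 3.5, the exceptional levels of this same constraint have zero $\mathcal H^{1/k}$ measure. The example with $k=4$ also serves for the classes $C^2$ and $C^3$.*

*2. Assumption (S) cannot be omitted: without it, any null set $T$ can consist of exceptional levels of a linear constraint. Take open sets $O_i\supseteq T$ of measure $|O_i|\le2^{-i}$, and put*

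$$
a(t)=t+\sum_i|O_i\cap(-\infty,t)| .
$$

*The inverse $\gamma$ of $a$ is $1$-Lipschitz. For $t\in T$ its Lipschitz constants on shrinking neighborhoods of $a(t)$ tend to zero, so its Clarke subdifferential there is $\{0\}$. Let $X\subset R^2$ be the epigraph of $\gamma$, $g_1(x)=x_2$ and $f(x)=1+e^{-x_1}$. At a level $t\in T$, feasible points have $x_1\le a(t)$, and (2.1) reads*

$$
\|(-e^{-x_1}+\lambda\xi,\ \mu_1-\lambda)\|\le\epsilon,\qquad\lambda\ge0,\quad\xi\in\partial\gamma(x_1)\subseteq[0,1].
$$

*Here $\lambda=0$ if $x\in\operatorname{int}X$, $\xi=0$ if $x_1=a(t)$, and $\mu_1=0$ in the remaining case. In each case $e^{-a(t)}\le2\epsilon$, which is false for small $\epsilon$.*

## 5. Conclusions

For $C^k$ inequality constraints with $k\ge2$, a set $X$ satisfying (S) and $C^1$ objectives, the approximate KKT condition of Huang and Yang can be obtained at a feasible regular $\epsilon$-solution, with exact complementarity, at all feasible levels outside one set in $\mathcal T_k$. No smaller family of sets has this property. For independent right-hand sides the best dimension bound is $m-1+1/k$. Neither bound depends on the number of variables. The results do not decide whether a particular level is exceptional, they give no bound on the multipliers, and they do not cover perturbations of equality constraints.
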